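# SECOND ORDER GAUSSIAN APPROXIMATION FOR THE RELIABILITY OF THE MONTE CARLO METHOD IN $C(T)$ FOR PAIRWISE STRICT $\mathbf F_\psi(\Omega)$ PROCESSES

Claude

*Autonomous unpublished manuscript*

UDC 519.21

**Abstract.** An integral depending on a parameter is evaluated from $n$ common random trials. The integrand is assumed to be Lipschitz in the norm of $\mathbf F_\psi(\Omega)$ on a compact set with polynomial covering numbers. This norm is assumed to be equivalent to the $L_2$ norm on linear combinations of two centered values of the integrand. Under a uniform one-dimensional Cramér condition, the distribution function of the normalized error in $C(T)$ differs from its Gaussian limit by at most $n^{-1+o(1)}$ at levels bounded away from zero. This determines the number of trials for accuracy $\varepsilon$ and a fixed reliability to within $\varepsilon^{-o(1)}$ trials. Without the Cramér condition the difference is $O(n^{-1/2})$, provided that the standardized Gaussian limit is bounded.

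*2020 Mathematics Subject Classification.* Primary 60F05, 60G07; Secondary 65C05.

*Key words and phrases.* Spaces $\mathbf F_\psi(\Omega)$, majorant characteristic, Monte Carlo method, rate of convergence, Gaussian measure of polyhedra.

## 1. Introduction

Let $I(t)=\mathsf E\,\xi(t)$, $t\in T$, and let $Z_n$ be the average of $n$ independent copies of $\xi$. Kozachenko and Mlavets [1] used the spaces $\mathbf F_\psi(\Omega)$ to find values of $n$ that suffice for
$$\mathsf P\Big\{\sup_t|Z_n(t)-I(t)|>\varepsilon\Big\}\le\delta .$$
We ask how many trials are actually needed. The central limit theorem suggests $n\approx q_\delta^2/\varepsilon^2$, where $q_\delta$ is a quantile of the norm of the limiting Gaussian process. The precision of this rule depends on the rate of convergence on balls of $C(T)$.

For balls of a Hilbert space, rates $n^{-1+o(1)}$ and $n^{-1}$ are known from the work of Götze [2] and of Bentkus and Götze [3]. Their methods use the quadratic form of the norm. For the uniform norm, the classical general estimates are at best of order $n^{-1/6}$ [4]. For maxima of many sums with arbitrary covariance, the exponent was raised to $1/4$ in [5], to $1/3$ in [6], and recently to $1/2$, up to logarithms, in [7] and [8]. Koike [9] obtained a second order expansion over rectangles; see also [10]. He assumes a Stein kernel and a lower bound on the eigenvalues of the covariance matrix. No such bound holds uniformly over fine nets of a continuous process.

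We obtain the exponent $1$ for balls of $C(T)$ with radii bounded away from zero. The process is Hölder continuous in $\mathbf F_\psi(\Omega)$, as in Theorem 4.2 of [1]. We add two assumptions, which involve only its one- and two-dimensional distributions: a Cramér condition, and an equivalence of moments that we call pairwise strictness. Both examples of [1] satisfy them. If $\psi(u)=u^\alpha$, the rule $n=q_\delta^2/\varepsilon^2$ is then wrong by at most a power of $\ln(1/\varepsilon)$ trials.

Several tools are borrowed. Differentiation of the Gaussian measure of a polyhedron through its faces follows Nazarov [11] and Fang, Koike, Liu and Zhao [12]. Weights that match third moments come from the wild bootstrap; see [13]. We also use Lindeberg's replacement method and a recursion in the manner of Bolthausen [14].

Section 2 introduces the assumptions. Derivatives of the Gaussian measure of a polyhedron are estimated in Section 3. Section 4 treats sums of random vectors. The main results, Theorems 5.1 and 5.2, are proved in Section 5, which also contains examples.

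## 2. Pairwise strict processes in the spaces $\mathbf F_\psi(\Omega)$

**Definition 2.1** ([1]). Let $\psi>0$ be continuous and increasing to infinity on $[1,\infty)$. The space $\mathbf F_\psi(\Omega)$ consists of the random variables with
$$\|\xi\|_\psi=\sup_{u\ge1}\frac{(\mathsf E|\xi|^u)^{1/u}}{\psi(u)}<\infty .$$

We use the majorant characteristic of [1, Theorem 2.5],
$$\varkappa(m)=\sup_{u\ge1}\inf_{v>0}m^{1/(u+v)}\frac{\psi(u+v)}{\psi(u)} .$$
Taking $u=1$ and applying Markov's inequality gives
$$\mathsf P\{|\xi|>2\psi(1)\varkappa(m)\|\xi\|_\psi\}\le 1/m. \tag{1}$$
Considering $u<U$ and $u\ge U$ separately gives $\varkappa(m)\le m^{1/U}\psi(U)/\psi(1)$ for every $U\ge1$. Hence $\varkappa(m)=m^{o(1)}$ for every $\psi$, and $\varkappa(m)=O(\ln^\alpha m)$ for $\psi(u)=u^\alpha$.

Let $X(t)\in\mathbf F_\psi(\Omega)$ be a centered process with variance $\sigma^2(t)$.

**Definition 2.2.** The process $X$ is *pairwise strict* if there is $K_0$ such that
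$$\|aX(t)+bX(s)\|_\psi\le K_0\|aX(t)+bX(s)\|_2,\qquad t,s\in T,\quad a,b\in\mathbb R .$$

The strictly Orlicz families of [15] satisfy the analogous inequality for all finite linear combinations. That requirement is much stronger.

**Definition 2.3.** The process $X$ satisfies the *uniform Cramér condition* if there are $q<1$ and $z_0$ such that $|\mathsf E e^{izX(t)/\sigma(t)}|\le q$ whenever $|z|\ge z_0$ and $\sigma(t)>0$.

**Example 2.1.** Let $\inf\sigma(t)>0$ and $\sup\|X(t)\|_\psi<\infty$, and let $r(t,s)$ be the correlation function. Suppose that
$$\|X(t)-X(s)\|_\psi\le C|t-s|^\beta,\qquad 1-r^2(t,s)\ge c|t-s|^{2\beta}.$$
Then $X$ is pairwise strict. Indeed, write
$$aX(t)+bX(s)=a(X(t)-X(s))+(a+b)X(s).$$
The $L_2$ norm $N$ of the left side is at least $|a|\sigma(t)\sqrt{1-r^2(t,s)}$. So the first term on the right has $\psi$-norm $O(N)$, and it follows that $|a+b|=O(N)$.

## 3. Gaussian measures of polyhedra

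In Sections 3 and 4, the letters $C,c$ denote positive absolute constants. The standard Gaussian measure, density and random vector are denoted by $\gamma$, $\varphi$ and $g$. The variables $g_0,g_1,\dots$ are independent and standard normal. Every polyhedron is defined in its affine hull by at most $p$ inequalities. Put $\ell(t)=\ln(3p/t)$ for $0<t\le1$.

We use the following facts about log-concavity [16].

- Marginals of log-concave functions are log-concave.
- The restriction of $\gamma$ to a convex set, normalized, has covariance at most $I$.
- The standard deviation of a nonnegative log-concave variable is at most $C$ times its mean.

We also use Talagrand's inequality [17]: the squared quadratic transport distance between $\gamma$ and $\gamma(\cdot\mid F)$ is at most $2\ln(1/\gamma(F))$.

**Lemma 3.1.** *Let $F\subset\mathbb R^d$ be a polyhedron with $\gamma(F)>0$, and let $\Sigma$ be the covariance of $\gamma(\cdot\mid F)$. Then*
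$$\operatorname{tr}(I-\Sigma)\le C\ell(\gamma(F))^4 .$$

*Proof.* Write $\ell=\ell(\gamma(F))$. Let $Y$ have law $\gamma(\cdot\mid F)$ and mean $\mu$. Let $R(x)$ be $x$ minus its metric projection on $F$, and put $e(s)=\mathsf E|R(sg)|^2$. By Talagrand's inequality, $|\mu|^2\le2\ell$ and $e(1)\le2\ell$.

For almost all $x$, the derivative of $R$ is the orthogonal projection on a subspace $E(x)$. This subspace contains $R(x)$ and is spanned by normals of $F$; compare [18]. Put $q(s)=\mathsf E\dim E(sg)$. Gaussian integration by parts gives
$$\tfrac12e'(s)=sq(s)=\mathsf E\langle g,R(sg)\rangle\le\big(e(s)\,\mathsf E|P_{E(sg)}g|^2\big)^{1/2}.$$
Summing over linearly independent sets $S$ of normals, we have
$$\mathsf E\sum_S(\sqrt2p)^{-|S|}\exp\big(|P_{\operatorname{span}S}\,g|^2/4\big)\le(1+1/p)^p\le e .$$
By Jensen's inequality, $\mathsf E|P_{E(sg)}g|^2\le4(1+\ell q(s))$. Thus $q(s)\le C\ell(1+e(s))$ for $s\ge1$. Put $\epsilon=1/(2\ell)$ and $s=1+2\epsilon$. Gronwall's lemma gives $e(s)\le C\ell$, and hence $q(s)\le C\ell^2$.

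With probability at least $1/2$ we therefore have $\dim E(sg)\le C\ell^2$ and $|R(sg)|^2\le C\ell$. At most $e^{C\ell^3}$ subspaces of such dimension are spanned by normals.

The distance from $Y$ to the hyperplane of any facet has density at most $1/\gamma(F)$, so its mean is at least $\gamma(F)/2$. Hence $\epsilon(F-\mu)$ contains the centered ball of radius $\epsilon\gamma(F)/2$. In each of the subspaces above, cover the ball of radius $C\sqrt\ell$ by $e^{C\ell^3}$ balls of this radius. We find $z$ with $|z|^2\le C\ell$ and
$$\mathsf P\{sg\in z+F+\epsilon(F-\mu)\}\ge e^{-C\ell^3}.$$
In other words, $\gamma(z'+\alpha F)\ge e^{-C\ell^3}$, where $\alpha=(1+\epsilon)/s$ and $|z'|^2\le C\ell$.

The function $t\mapsto\ln\gamma(tz'+(1-t+t\alpha)F)$ is concave on $[0,1]$. Its derivative at zero therefore satisfies
$$-\langle z',\mu\rangle-(1-\alpha)(d-\mathsf E|Y|^2)\ge-C\ell^3 .$$
It remains to note that $1-\alpha\ge c/\ell$ and $\operatorname{tr}(I-\Sigma)=d-\mathsf E|Y|^2+|\mu|^2$. ∎

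The derivative of $\gamma(sF)$ at $s=1$ equals $\gamma(F)(d-\mathsf E|Y|^2)$. Hence
$$s\frac{d}{ds}\gamma(sF)\le C\gamma(sF)\,\ell(\gamma(sF))^4\le C\ln^4(3p). \tag{2}$$

Let $F$ be a polyhedron of codimension at most two, and let $\mu_F$ be Lebesgue measure on its affine hull, restricted to $F$. Put $f_F=\mu_F*\varphi$. This function is log-concave, and $0<f_F\le1$. The *nuclear norm* $\|\cdot\|_\pi$ of a tensor is the infimum of $\sum_i|c_i|$ over its representations $\sum_ic_i\,v_{i1}\otimes\dots\otimes v_{ik}$ with unit vectors $v_{ij}$.

For coordinate rectangles, bounds of the following kind go back to Bentkus; see the discussion in [12]. The third order bound for general polyhedra in [12] depends on the angles between the facets.

**Theorem 3.1.** *For every $k\ge0$ there are $C_k,c_k$, depending only on $k$, such that*
$$\|\nabla^kf_F(x)\|_\pi\le C_kf_F(x)\,\ell(f_F(x))^{c_k}.$$

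*Proof.* We use induction on $k$ and the elementary inequality
$$t\,\ell(t)^a\le C_a\,\ell(\delta)^a(t+\delta),\qquad 0<t,\delta\le1. \tag{3}$$
The function $f_F$ is the product of a Gaussian density in at most two normal variables and the corresponding function in the affine hull. By Leibniz's rule, it suffices to carry out the induction step for $F$ of full dimension. We may take $x=0$.

Let $F_j\subset\{\langle u_j,y\rangle=b_j\}$ be the facets, with outer unit normals $u_j$. Keep the notation of Lemma 3.1 and put $A=I-\Sigma$, so that $0\preceq A\preceq I$. Since $b_j-\langle u_j,Y\rangle$ is nonnegative and log-concave,
$$|\Sigma u_j|\le\langle\Sigma u_j,u_j\rangle^{1/2}\le C(b_j-\langle u_j,\mu\rangle).$$
The divergence theorem for the field $(y-\mu)\varphi(y)$ now gives
$$\sum_j|\Sigma u_j|f_{F_j}(0)\le C\gamma(F)\operatorname{tr}A. \tag{4}$$

For $\mathcal T=\nabla^kf_F(0)$, write
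$$\mathcal T=A^{\otimes k}\mathcal T+\sum_{i=1}^k\big(A^{\otimes(i-1)}\otimes\Sigma\otimes I^{\otimes(k-i)}\big)\mathcal T .$$
In an eigenbasis of $A$, each entry of $\mathcal T$ is the Gaussian integral over $F$ of a Hermite polynomial of degree $k$. Its modulus is at most $C_k\gamma(F)\ell^{k/2}$. So the first term has nuclear norm at most $C_k(\operatorname{tr}A)^k\gamma(F)\ell^{k/2}$.

Since $\nabla f_F=-\sum_ju_jf_{F_j}$, each of the other terms has nuclear norm at most
$$\sum_j|\Sigma u_j|\,\|\nabla^{k-1}f_{F_j}(0)\|_\pi .$$
Apply the induction hypothesis, inequality (3) with $\delta=\gamma(F)/p$, inequality (4), and Lemma 3.1. ∎

A *face function* is the composition of some $f_F$ with an affine map. For a face function $f$ and arbitrary vectors $x,v_a$, put
$$\bar f(w)=\mathsf E f\Big(x+\sum_a(w_a+g_a)v_a\Big).$$
Then $\bar f(w)=\kappa f_{F'}(0,w)$ with $0<\kappa\le1$. Here $F'$ is the preimage of $F$ under an affine map whose linear part has the form $(y,w)\mapsto y+Qw$. The number $\kappa$ is the reciprocal of the Jacobian of this map in the normal directions, and $\kappa\le1$ because $I+QQ^{\mathsf T}\succeq I$. Theorem 3.1 and (3) give, for $0<\delta\le1$,
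$$\|\nabla^4\bar f\|_\pi+\bar f\,\big(|\nabla\ln\bar f|^2-\Delta\ln\bar f\big)\le C\ell(\delta)^C(\bar f+\delta). \tag{5}$$

The next lemma is Nazarov's argument [11]; see also [12].

**Lemma 3.2.** *Let $F_j$ be the facets of a polyhedron of full dimension, and let $F_{jk}=F_j\cap F_k$ run over its faces of codimension two. Then, for all $x$,*
$$\sum_jf_{F_j}(x)\le\mathsf E\max_j|\langle u_j,g\rangle|,\qquad\sum_{j<k}|u_j-u_k|\,f_{F_{jk}}(x)\le C\ln(3p).$$

*Proof.* Take $x=0$. The sets $F_j+\mathbb R_+u_j$ have disjoint interiors, and the Gaussian integral of $\langle u_j,y\rangle$ over the $j$th set equals $f_{F_j}(0)$. This proves the first bound.

Put $\epsilon^{-2}=4\ln(3p)$. If the affine hull of $F_{jk}$ is farther than $1/\epsilon$ from zero, then $f_{F_{jk}}(0)\le p^{-2}$. Otherwise, add to $F_{jk}$ the sector of radius $\epsilon$ between $u_j$ and $u_k$. The resulting set has Gaussian measure at least $c\epsilon^2|u_j-u_k|f_{F_{jk}}(0)$. These sets also have disjoint interiors. ∎

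## 4. Sums of independent random vectors

Fix unit vectors $u_1,\dots,u_p\in\mathbb R^d$. Let $P_{jk}$ be the orthogonal projection on $\operatorname{span}(u_j,u_k)$, and put
$$\|x\|_*=\max_{j,k}|P_{jk}x| .$$
In this section $X,X_0,X_1,\dots$ are independent identically distributed vectors with mean zero and covariance $I$. We fix $n\ge2$, $B\ge1$ and $\tau\in[1/B,n]$, and assume that
$$\|X\|_*\le B,\qquad\big|\mathsf Ee^{it\langle u_j,X\rangle}\big|\le e^{-\min(t^2,1)/B}\quad\text{for }|t|\le\tau,\ j\le p. \tag{6}$$
Put $S_k=X_1+\dots+X_k$ and $L=B\ln(3np)$. The notation $a\lesssim b$ means $a\le CL^Cb$. Different sums added together in one formula are taken to be independent.

Let $Y$ be a sum of at most $r$ terms $\eta_aX_a$, with independent weights whose sub-Gaussian norms are at most $C$. A union bound gives
$$\mathsf E\|Y\|_*\le CL\sqrt r,\qquad\mathsf P\{\|Y\|_*>CL\sqrt r\}\le n^{-5}. \tag{7}$$

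Call a covariance matrix $\Gamma$ *$m$-regular* if
$$\tfrac m2|v|^2\le\langle\Gamma v,v\rangle\le2m|v|^2\quad\text{for all }v\in\operatorname{span}(u_j,u_k)\text{ and all }j,k.$$
By Hoeffding's inequality, $\sum_{a=1}^mX_aX_a^{\mathsf T}+\epsilon I$ is $m$-regular for all $0\le\epsilon\le1/2$, outside an event of probability at most
$$Cp^2e^{-cm/B^4}. \tag{8}$$
When we smooth by $\sum_ag_aX_a$ conditionally on the $X_a$, we add $\epsilon I$ to its covariance and finally let $\epsilon\to0$. The estimates do not depend on $\epsilon$. The probabilities converge, because regularity gives measure zero to the bounding hyperplanes.

Let $K=\{y:\langle u_j,y\rangle\le b_j,\ j\in\mathcal J\}$. We consider functions $U$ of two types.

**(a)** $U=1_K$, and $\omega=1$.

**(b)** $U=1_H-1_K$, where $H=\{\langle u_J,y\rangle\le b_J\}$ and $J\in\mathcal J$. Here $b_j\ge b_J$ and $|u_j-u_J|\le\omega\le2$ for all $j\in\mathcal J$.

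Let $\Gamma$ be positive definite and $m$-regular, and put $\Phi(x)=\mathsf EU(x+\Gamma^{1/2}g)$.

**Lemma 4.1.** *There are face functions $f_\alpha$ and a positive measure $\nu$ of mass at most $Cp^2$ such that, for all vectors $v,w$,*
$$\partial_v\partial_w\Phi=\frac1m\int c(\alpha,v,w)f_\alpha\,\nu(d\alpha),\qquad|c(\alpha,v,w)|\le C\|v\|_*\|w\|_*,$$
*and*
$$\int f_\alpha(x)\,\nu(d\alpha)\lesssim\Big(\omega+\frac1n\Big)\Big(1+\frac{\|x\|_*}{\sqrt m}\Big).$$
*In case (a) the last factor can be omitted.*

*Proof.* In case (b), the function $U$ vanishes outside the set
$$\{y:|\langle u_J,y\rangle-b_J|\le\omega\|y\|_*\}. \tag{9}$$
We use only this fact and the bound on $|u_j-u_J|$. Make a linear change of variables that turns $\Gamma$ into $2I$. By regularity, it multiplies $\|\cdot\|_*$ by a factor of order $m^{-1/2}$ and preserves both properties with $C\omega$ in place of $\omega$. So let $\Gamma=2I$ and $m=1$.

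In case (a) we may assume that $K$ has full dimension. Let $\mu_j$ and $\mu_{jk}$ be the measures on its faces, and let $n_{jk}$ be the outer unit normal to $F_{jk}$ inside $F_j$. In the sense of distributions,
$$\partial_w1_K=-\sum_j\langle w,u_j\rangle\mu_j,\qquad\partial_v\mu_j=\langle v,u_j\rangle\partial_{u_j}\mu_j-\sum_k\langle v,n_{jk}\rangle\mu_{jk}. \tag{10}$$
Moreover,
$$n_{jk}+n_{kj}=|u_j-u_k|\frac{u_j+u_k}{|u_j+u_k|}. \tag{11}$$
The coefficient of $\mu_{jk}$ in $\partial_v\partial_w1_K$ is
$$\langle w,u_j-u_k\rangle\langle v,n_{jk}\rangle+\langle w,u_k\rangle\langle v,n_{jk}+n_{kj}\rangle .$$
Its modulus is at most $2|u_j-u_k|\,\|v\|_*\|w\|_*$. Thus $\partial_v\partial_w1_K$ consists of the terms $\partial_{u_j}\mu_j$, with weight $1$, and the terms $\mu_{jk}$, with weight $|u_j-u_k|$.

Convolve with $\varphi*\varphi$ and let the remaining derivatives act on the second factor. The functions $f_\alpha$ are the translates $f_F(\cdot-y)$. For each term, $\nu$ is its weight times $(1+\langle u,y\rangle^2)\varphi(y)\,dy$, where $u$ is the direction of differentiation, or $u=0$ if there is none. Lemma 3.2 completes case (a). It also covers case (b) with $\omega>1/2$.

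Consider case (b) with $\omega\le1/2$. Write $v=v_Ju_J+v'$ with $v'\perp u_J$, and similarly for $w$. Then $\|v'\|_*\le2\|v\|_*$ and $|\langle v',u_j\rangle|\le\omega\|v\|_*$ for $j\in\mathcal J$. We have
$$\partial_v\partial_wU=v_Jw_J\,\partial_{u_J}^2U-\big(v_J\partial_{u_J}\partial_{w'}+w_J\partial_{u_J}\partial_{v'}+\partial_{v'}\partial_{w'}\big)1_K .$$
All facet terms now have weight $\omega$. For the faces of codimension two, apply the second formula in (10) to $v=u_J-\langle u_J,u_j\rangle u_j$ and sum over $j$. By (11), Theorem 3.1 and Lemma 3.2,
$$\sum_{j<k}|u_j-u_k|f_{F_{jk}}\le2\omega\sum_j|\nabla f_{F_j}|\lesssim\omega .$$
Finally, split $H\setminus K$ into at most $p$ polyhedra according to the first violated inequality. By (9), their total contribution is
$$\mathsf E\,(1+\langle u_J,g'\rangle^2)\,U(x+g+g')\le C\omega(\|x\|_*+L)+C/n,$$
where $g'$ is an independent copy of $g$. ∎

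The next lemma gains the equivalent of two more derivatives from exchangeability.

**Lemma 4.2.** *Let $l\ge0$. Let $|k(s)|\le\varphi(s)$ and $\int k(s)\,ds=\int sk(s)\,ds=0$. Let $v$ be a vector with $\|v\|_*\le B$, which may depend on $X_0$. Then*
$$\Big|\int\mathsf E\,\partial_v^2\Phi\Big(x+sX_0+\sum_{a=1}^lg_aX_a\Big)k(s)\,ds\Big|\lesssim\frac{\omega+1/n}{m(l+1)}\Big(1+\frac{\|x\|_*+\sqrt{l+1}}{\sqrt m}\Big).$$
*In case (a) the last factor can be omitted.*

*Proof.* Fix $X_0,\dots,X_l$ and a face function $f$. Define $\bar f$ as in (5) with $v_a=X_a$. Let $r_a(s)$ be the expectation of $f(x+\sum_{b=0}^lg_bX_b)$ given $g_a=s$. This function is log-concave. Let $\mu_a$ and $\sigma_a^2$ be the mean and variance of the density $q_a=r_a\varphi/\bar f(0)$.

We recall a known property of such densities [19]. The Stein kernel
$$\vartheta(s)=q_a(s)^{-1}\int_s^\infty(y-\mu_a)q_a(y)\,dy$$
has mean $\sigma_a^2$. It is at most $1$, because $q_a(s)(1-\vartheta(s))$ is the covariance under $q_a$ of the nondecreasing functions $-r_a'/r_a$ and $1_{(s,\infty)}$. Stein's bound $d_{TV}\le2\mathsf E|1-\vartheta|$ therefore gives
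$$\|q_a-\varphi(\cdot-\mu_a)\|_1\le4(1-\sigma_a^2).$$
Also $\int|\varphi(s-\mu)-(1+\mu s)\varphi(s)|\,ds\le C\mu^2$. Since $k$ annihilates affine functions,
$$\Big|\int r_ak\,ds\Big|\le C\bar f(0)(\mu_a^2+1-\sigma_a^2).$$
The sum over $a$ of the expressions in parentheses equals $|\nabla\ln\bar f(0)|^2-\Delta\ln\bar f(0)$. By exchangeability of the $X_a$ and by (5),
$$\mathsf E\Big|\int r_0k\,ds\Big|\lesssim\frac{\mathsf E\bar f(0)+n^{-1}p^{-2}}{l+1}.$$
Integrate this bound over $\nu$, and use Lemma 4.1 and (7). ∎

We now define the weights. Put $h(y)=0.95\operatorname{sign}(y^3-2y\ln2)$. The substitution $z=y^2/2$ gives
$$\int yh\varphi\,dy=0,\qquad\int y^3h\varphi\,dy=1.9\sqrt{2/\pi}\,\ln2>1 .$$
Define $\beta\in(0,1)$ by letting $\beta^{-3}$ be the last number. Let $\zeta$ have density $(1+h)\varphi$, and put $\eta=\beta\zeta+\sqrt{1-\beta^2}\,g_0$, with independent summands. Then
$$\mathsf E\eta=0,\qquad\mathsf E\eta^2=\mathsf E\eta^3=1,$$
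and the density of $\eta$ lies between $\varphi/20$ and $2\varphi$. Put $W_k=\sum_{a=1}^k\eta_aX_a$, where the $\eta_a$ are independent copies of $\eta$.

**Lemma 4.3.** *For $1\le k\le n$ and every polyhedron $K$ as above,*
$$\Big|\tfrac12\mathsf P\{W_k\in K\}+\tfrac12\mathsf P\{-W_k\in K\}-\mathsf P\{\sqrt k\,g\in K\}\Big|\lesssim\frac1k .$$

*Proof.* We first replace the weights by Gaussian ones. Condition on the $X_a$. By (8), we may assume that $\sum_aX_aX_a^{\mathsf T}$ is $k$-regular. Let $\Psi(\zeta_1,\dots,\zeta_k)$ be the probability of $W_k\in K$ given also the $\zeta_a$.

Split the Gaussian part of each $\eta_a$ into two independent halves. Use the first halves as the smoothing in Lemma 4.1(a), and apply that lemma to $\partial_a\partial_b\Psi$. Averaging over the second halves turns $f_\alpha$ into $\bar f_\alpha$. The Cauchy–Schwarz inequality, applied to each rank one tensor, shows that $\sum_{a,b}|\partial_a^2\partial_b^2\bar f|\le\|\nabla^4\bar f\|_\pi$. Hence (5) gives, at every point,
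$$\sum_{a\ne b}|\partial_a^3\partial_b^3\Psi|\lesssim1/k .$$

For $|t|\le1$, let $\pi(t)$ be the mean of $\Psi$ when the $\zeta_a$ have density $(1+th)\varphi$. The function $h\varphi$ annihilates polynomials of degree at most two. It is therefore the third derivative of a function whose modulus is at most $C\varphi\le20C(1+th)\varphi$. Differentiate $\pi$ twice and integrate by parts three times in each of the two variables concerned. We obtain $|\pi''(t)|\lesssim1/k$, and so
$$|\pi(1)+\pi(-1)-2\pi(0)|\lesssim1/k .$$
The values $t=1,-1,0$ correspond to $W_k$, $-W_k$ and $G_k=\sum_{a\le k}g_aX_a$.

Next we compare $G_k$ with $G_{2k}/\sqrt2$. Replace the terms $g_aX_a$, one at a time, by $(g_aX_a+g_a'X_a')/\sqrt2$, where primes denote independent copies. Divide the terms into two halves. While one half is being replaced, the other supplies the Gaussian smoothing, with $m$ of order $k$.

Suppose that $l$ other terms of the current half have not yet been replaced. Let $Y$ be the sum of all the other terms of this half, and put
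$$\phi(v,v')=\mathsf E\,\Phi\big(Y+\sqrt v\,g_aX_a+\sqrt{v'}g_a'X_a'\big).$$
Define $\phi_1(v,v')$ in the same way with $\partial_{X_a}^2\Phi$ in place of $\Phi$. The function $\phi$ is symmetric and $\partial\phi/\partial v=\phi_1/2$. Therefore
$$\phi(1,0)-\phi(\tfrac12,\tfrac12)=\tfrac12\int_{1/2}^1\big(\phi_1(v,1-v)-\phi_1(1-v,v)\big)\,dv .$$
Change the two arguments of $\phi_1$ one at a time. Each change is an integral against the difference of the centered normal densities with variances $v$ and $1-v$. This kernel annihilates affine functions and is bounded by $(1-v)^{-1/2}\varphi$. Lemma 4.2(a), applied conditionally on the terms not involved, shows that the error of the step is $\lesssim1/(k(l+1))$. The total error is $\lesssim1/k$.

Repeat this argument with $2^ik$ and $2^in$ in place of $k$ and $n$. The errors are at most $C((i+1)L)^C/(2^ik)$, and their sum is $\lesssim1/k$. Finally, $G_N/\sqrt N$ converges in law to $g$. ∎

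It remains to compare $S_k$ with $W_k$. Let $V$ be independent of all other variables, with characteristic function supported in $[-\tau,\tau]$ and with
$$\mathsf P\{|V|>s/\tau\}\le Ce^{-\sqrt s}.$$
For example, $\tau V$ may have density proportional to $\prod_{i\ge1}\operatorname{sinc}^2(ci^{-3/2}x)$.

For $b\in\mathbb R^p$, put $M(x)=\max_j(\langle u_j,x\rangle-b_j)$, and let $J(x)$ be the least maximizing index. Define
$$\mathcal J_\lambda(x)=\{j:\langle u_j,x\rangle-b_j+\lambda|u_j-u_{J(x)}|\ge M(x)\},$$
$$\theta_\lambda(x)=\max_{j\in\mathcal J_\lambda(x)}|u_j-u_{J(x)}|,\qquad\omega_\lambda(x)=\theta_\lambda(x)\,1\{|M(x)|\le\lambda\}.$$
Thus $\omega_\lambda(x)$ measures how much the polyhedron $\{M\le0\}$ differs from a half-space near $x$. For all $y$,
$$0\le M(x+y)-M(x)-\langle u_{J(x)},y\rangle\le\langle u_{J(x+y)}-u_{J(x)},y\rangle. \tag{12}$$
If $\|y\|_*\le\lambda$, then $J(x+y)\in\mathcal J_\lambda(x)$, and the right side of (12) is at most $\lambda\theta_\lambda(x)$.

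**Lemma 4.4.** *Let $C_0$ be a large absolute constant and $r_0=\lceil C_0L^4\rceil\le k\le n$. Put $r_{i+1}=\min(2r_i,k)$ and $\lambda_i=C_0L^2\sqrt{r_i}$. Then*
$$\big|\mathsf P\{M(S_k)+V\le0\}-\mathsf P\{M(W_k)+V\le0\}\big|\lesssim\frac1k+\mathsf E\,\omega_{\lambda_0}(S_{k-r_0})+\sum_{i:\,r_i<k}\frac{\mathsf E\,\omega_{\lambda_i}(S_{k-r_{i+1}})}{r_i}.$$

*Proof.* Write $r=r_i$ and $\lambda=\lambda_i$. By (7), every sum $Y$ of at most $2r$ terms of $S$ or $W$ satisfies
$$\mathsf P\{\|Y\|_*+|V|>\lambda/2\}\le n^{-4}. \tag{13}$$

*Step 1: one-dimensional estimates.* Put
$$\chi_{r,j}(z)=\mathsf P\{z+\langle u_j,S_r\rangle+V\le0\}-\mathsf P\{z+\langle u_j,W_r\rangle+V\le0\}.$$
Let $\phi_j$ and $\tilde\phi_j$ be the characteristic functions of $\langle u_j,X\rangle$ and $\eta\langle u_j,X\rangle$. By (6), both have modulus at most $e^{-c\min(t^2,1)/B}$ on $[-\tau,\tau]$. For $\tilde\phi_j$, use the event $1/2\le|\eta|\le1$.

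We have $\phi_j(t)-\tilde\phi_j(t)=\mathsf E\,w(t\langle u_j,X\rangle)$, where $w(y)=e^{iy}-iy-\mathsf Ee^{iy\eta}$. The moments of $\eta$ give $|w(y)|\le Cy^4$ and $|w'(y)|\le C|y|^3$. Hence $\phi_j-\tilde\phi_j$ and its Lipschitz constant with respect to $u_j$ are $\lesssim t^4$. The Lipschitz constants of $\phi_j$ and $\tilde\phi_j$ are $\lesssim t^2$. It follows that $\phi_j^r-\tilde\phi_j^r$ and its Lipschitz constant are
$$\lesssim(rt^4+r^2t^6)\,e^{-cr\min(t^2,1)/B}.$$
Fourier inversion over $[-\tau,\tau]$ gives
$$|\chi_{r,j}|\lesssim\frac1r,\qquad|\chi_{r,j}(z)-\chi_{r,j'}(z')|\lesssim\frac1r\Big(|u_j-u_{j'}|+\frac{|z-z'|}{\sqrt r}\Big). \tag{14}$$
The range $|t|>1$ is negligible here because $r\ge r_0$ and $\tau\le n$. In the same way, the densities of $\langle u_j,S_r\rangle+V$ and $\langle u_j,W_r\rangle+V$ are $\lesssim r^{-1/2}$. By (13), $|\chi_{r,j}(z)|\le n^{-4}$ for $|z|>\lambda/2$.

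*Step 2: subtraction of a half-space.* Put
$$U_x(y)=1\{M(x)+\langle u_{J(x)},y\rangle+V\le0<M(x+y)+V\}.$$
Let $\mathcal R_r=\mathsf E[U_x(W_r)-U_x(S_r)]$, where $x$ is an independent copy of $S_{k-r}$. Then
$$\mathsf P\{M(S_k)+V\le0\}-\mathsf P\{M(x+W_r)+V\le0\}=\mathcal R_r+\mathsf E\,\chi_{r,J(x)}(M(x)). \tag{15}$$
By (14) and (15) with $r=k$, it suffices to estimate $\mathcal R_k$.

Let $Y=S_r$ or $Y=W_r$. Outside the event in (13), the equality $U_x(Y)=1$ implies that $|M(x)|\le\lambda$ and
$$-\lambda\theta_\lambda(x)<M(x)+\langle u_{J(x)},Y\rangle+V\le0 .$$
The density bound of Step 1 gives
$$|\mathcal R_{r_0}|\lesssim\mathsf E\,\omega_{\lambda_0}(S_{k-r_0})+1/n .$$

*Step 3: passage from $r_i$ to $r_{i+1}$.* Put $q=r_{i+1}-r\le r$, and now let $x$ be an independent copy of $S_{k-r-q}$. Subtracting two instances of (15) gives
$$\begin{aligned}\mathcal R_{r+q}-\mathcal R_r={}&\mathsf E\big[\chi_{r,J(x+S_q)}(M(x+S_q))-\chi_{r,J(x)}(M(x)+\langle u_{J(x)},S_q\rangle)\big]\\&+\mathsf E\big[U_x(W_r+W_q)-U_x(W_r+S_q)\big].\end{aligned}$$
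We claim that, given $x$, both terms are $\lesssim(\omega_\lambda(x)+1/n)/r$ in modulus. If $|M(x)|>\lambda$, both are $O(n^{-4})$ by (13). Let $|M(x)|\le\lambda$. For the first term, the claim follows from (12)–(14).

In the second term, keep only the inequalities with $j\in\mathcal J_\lambda(x)$. By (13), this changes it by $O(n^{-4})$. Given $V$, the function $U_x$ is now of type (b), with $\omega=\omega_\lambda(x)$.

The law of $\eta$ is a mixture in which the standard normal law has weight $1/20$. So, with probability $1-O(n^{-4})$, at least $2m$ terms of $W_r$ have weights from this component, where $m=\lfloor r/50\rfloor$. Use $m$ of them for the Gaussian smoothing, as (8) permits. Use $m$ others as the terms $g_aX_a$ in Lemma 4.2.

Replace the terms of $S_q$ by those of $W_q$ one at a time. Let $\phi(s)$ be the expectation of $\Phi$ when the current term is $sX_0$. Since $\mathsf EX_0=0$, we have $\phi'(0)=0$. Taylor's formula gives
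$$\phi(1)-\mathsf E\phi(\eta)=\int\phi''(s)\big(k_1(s)-\mathsf Ek_\eta(s)\big)\,ds,$$
where $k_y(s)=|y-s|$ for $s$ between $0$ and $y$, and $k_y(s)=0$ otherwise. The kernel $k_1-\mathsf Ek_\eta$ is bounded by $C\varphi$. It annihilates affine functions, because $\int k_y\,ds=y^2/2$ and $\int sk_y\,ds=y^3/6$.

Apply Lemma 4.2 conditionally on the remaining terms, and average using (7). One replacement costs $\lesssim(\omega_\lambda(x)+1/n)/r^2$, and there are at most $r$ replacements. This proves the claim. Summing over $i$ completes the proof. ∎

Let $D$ be the least number such that
$$\Big|\tfrac12\sum_\pm\mathsf P\{M(\pm S_k)+V\le0\}-\mathsf P\{M(\sqrt k\,g)+V\le0\}\Big|\le D\Big(\frac1k+\frac1{a^2}\Big) \tag{16}$$
for all $1\le k\le n$, all $a>0$ and all $b$ with $\min_jb_j\ge a$. Clearly $D\le n$.

**Lemma 4.5.** *If $1\le k\le n$, $\min_jb_j\ge a>0$ and $\lambda\ge\lambda_0$, then for every integer $N\ge1$,*
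$$\mathsf E\,\omega_\lambda(S_k)\lesssim\Big(\frac D{\sqrt N}+N\lambda^2\Big)\Big(\frac1k+\frac1{a^2}\Big).$$

*Proof.* First let $N=1$. We may assume that $a\ge CL\lambda$ with a large $C$, since $\omega_\lambda\le2$. Consider
$$f(x)=\mathsf P\{M(x)+\lambda g_0+V\le0\}-\mathsf P\{M(x+\lambda g)+V\le0\}=\mathsf E\,U_x(\lambda g)\ge0 .$$

We claim that $f\ge c\,\omega_\lambda$. Let $|M(x)|\le\lambda$, $J=J(x)$, $j\in\mathcal J_\lambda(x)$ and $\theta=|u_j-u_J|>0$. On the event $|V|\le\lambda$, put $t=-(M(x)+V)/\lambda\in[-2,2]$. Then $U_x(\lambda g)=1$ whenever
$$\big|\tfrac12\langle u_j+u_J,g\rangle-t\big|\le3\theta,\qquad\langle u_j-u_J,g\rangle>8\theta .$$
These two events are independent, and their probabilities are at least $c\theta$ and $c$. The claim follows.

The function $f$ is a difference of two averages of the test functions in (16), with perturbed thresholds $b_j$. These thresholds exceed $a/2$ with probability at least $1-1/n$. Since $f\ge0$,
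$$\mathsf Ef(S_k)\le\mathsf Ef(S_k)+\mathsf Ef(-S_k)\le2\mathsf Ef(\sqrt k\,g)+CD\Big(\frac1k+\frac1{a^2}\Big)+\frac Cn .$$

The function $F(z)=\mathsf P\{M(\sqrt k\,g)\le z\}$ is log-concave. For $z\ge-a/2$ and $\epsilon>0$,
$$\{M\le z+\epsilon\}\subset(1+2\epsilon/a)\{M\le z\}.$$
So (2) gives $F'\le CF\ell(F)^4/a$ in this range. Hence $F''\le F'^2/F\lesssim a^{-2}$ there, in the sense of distributions. By the symmetry of $g_0$,
$$\mathsf EF(-V-\lambda g_0)-\mathsf EF(-V)\lesssim\lambda^2/a^2+1/n .$$
Again by (2),
$$\mathsf EF(-V)-\mathsf P\{M(\sqrt{k+\lambda^2}\,g)+V\le0\}\lesssim\lambda^2/k .$$
The sum of the last two left sides is $\mathsf Ef(\sqrt k\,g)$. This proves the case $N=1$.

For general $N$, put $m=\lceil64B^2\lambda^2\rceil$. We may assume that $Nm\le k/2$, since otherwise the bound is trivial. Let $R_1,\dots,R_N$ be independent copies of $S_m$, and let $x$ be an independent copy of $S_{k-(N-1)m}$. Put
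$$R=R_1+\dots+R_N,\qquad y=x+R-R_1,\qquad Q=M(y+R_1)-M(y)-\langle u_{J(y)},R_1\rangle .$$
The vector $y$ has the law of $S_k$.

Fix $y$ and $j\in\mathcal J_\lambda(y)$. Put $\theta=|u_j-u_{J(y)}|$ and $Y=\langle u_j-u_{J(y)},R_1\rangle$. Then $Q\ge Y_+-\lambda\theta$. Since $\mathsf EY^2=m\theta^2$ and $\mathsf EY^4\le4m^2B^2\theta^4$, Hölder's inequality gives $\mathsf EY_+\ge\sqrt m\,\theta/(4B)\ge2\lambda\theta$. Thus
$$\mathsf E(Q\mid y)\ge\lambda\theta_\lambda(y).$$

On the other hand, $R_1$ is centered and independent of $y$, and the blocks are exchangeable. Put $\lambda'=CL\sqrt{Nm}$ with a large $C$. By (12) and (7),
$$\mathsf E(Q\mid x)\le\mathsf E\big(\langle u_{J(x+R)},R_1\rangle\mid x\big)=\frac1N\mathsf E\big(\langle u_{J(x+R)}-u_{J(x)},R\rangle\mid x\big)\le\frac{\lambda'\theta_{\lambda'}(x)}N+\frac{CB}n .$$
Outside an event of probability $n^{-4}$, the inequality $|M(y)|\le\lambda$ implies $|M(x)|\le\lambda'$. Therefore
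$$\mathsf E\,\omega_\lambda(y)\le\frac{\lambda'}{N\lambda}\,\mathsf E\,\omega_{\lambda'}(x)+\frac{CB}n .$$
Since $\lambda'\lesssim\sqrt N\lambda$, it remains to apply the case $N=1$ to $x$. ∎

**Theorem 4.1.** *Assume (6). Let the polyhedron $K=\{y:\langle u_j,y\rangle\le x_j,\ j\le p\}$ be symmetric about zero, and let $\min_jx_j\ge x_0>0$. Put $w=\mathsf E\max_j|\langle u_j,g\rangle|$. Then*
$$\big|\mathsf P\{S_n/\sqrt n\in K\}-\gamma(K)\big|\le\frac{Cw}{\tau\sqrt n}+\frac{C(B\ln(3np))^C(1+x_0^{-2})}n .$$

*Proof.* Apply Lemmas 4.4 and 4.5 to $X$ and to $-X$, and then apply Lemma 4.3. In the sum of Lemma 4.4, the terms with $r_{i+1}>k/2$ are $O(1/k)$, and Lemma 4.5 applies to the other terms. For $k<2r_0$, the left side of (16) is trivially $\lesssim1/k$. We obtain
$$D\le CL^C(DN^{-1/2}+N)$$
for every $N$. Choose $N$ of order $L^{2C}$ so that the coefficient of $D$ is at most $1/2$. Since $D$ is finite, $D\lesssim1$.

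It remains to remove $V$. Take $b_j=x_j\sqrt n$ and $a=x_0\sqrt n$. We may assume that $a\ge CL^2$. Put $\chi(z)=\mathsf P\{z+V\le0\}$ and
$$\chi_i(z)=\mathsf P\{i-C_1<\tau(z+V)\le i+C_1\},\qquad i\in\mathbb Z .$$
For a suitable absolute constant $C_1$, we have $\chi_i(z)\ge1/2$ whenever $|\tau z-i|\le1$. Hence
$$|\chi(z)-1\{z\le0\}|\le C\sum_ie^{-\sqrt{|i|}}\chi_i(z).$$
By Lemma 3.2, the density of $M(\sqrt n\,g)$ is at most $w/\sqrt n$. So $\mathsf E\chi_i(M(\sqrt n\,g))\le Cw/(\tau\sqrt n)$. For $|i|\le C\ln^2n$, inequality (16) transfers this bound to $\pm S_n$, with the additional term $CD(1/n+1/a^2)$. The other indices contribute $O(1/n)$.

Thus $V$ can be removed from (16) within the stated error. Finally, $\mathsf P\{S_n/\sqrt n\in K\}=\mathsf P\{-S_n/\sqrt n\in K\}$ because $K=-K$. ∎

## 5. Reliability and accuracy in the space $C(T)$

Let $I(t)=\int_{\mathcal S}f(s,t)p(s)\,d\mu(s)=\mathsf E\,\xi(t)$, as in [1, Section 4]. Put
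$$Z_n(t)=\frac1n\sum_{i=1}^n\xi_i(t),\qquad X(t)=\xi(t)-I(t),$$
where the $\xi_i$ are independent copies of $\xi$. Let $G$ be the separable centered Gaussian process with the covariance of $X$. Write $\|\cdot\|$ for the uniform norm on $T$, and $N(u)$ for the least number of closed balls of radius $u$ that cover $T$. Put
$$\Delta_n(x_0)=\sup_{x\ge x_0}\big|\mathsf P\{\sqrt n\,\|Z_n-I\|\le x\}-\mathsf P\{\|G\|\le x\}\big| .$$

**Theorem 5.1.** *Let $(T,\rho)$ be a compact metric space with $N(u)=O(u^{-\nu})$ as $u\to0$. Let $X$ be a separable pairwise strict process in $\mathbf F_\psi(\Omega)$, not identically zero, such that*
$$\|X(t)-X(s)\|_\psi\le\rho(t,s).$$
*Fix $x_0>0$.*

1. *If $X$ satisfies the uniform Cramér condition, then for $n\ge2$,*
$$\Delta_n(x_0)\le C\,\frac{(\varkappa(n^{c_1})\ln n)^{c_0}}n=n^{-1+o(1)}.$$
*Here $c_0$ is an absolute constant, and $c_1$ depends only on $\nu$.*

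2. *If $\mathsf E\sup_{\sigma(t)>0}|G(t)|/\sigma(t)<\infty$, in particular if $\inf\sigma(t)>0$, then $\Delta_n(x_0)\le C/\sqrt n$. The Cramér condition is not needed for this bound.*

*The constants $C$ depend on the process, on $(T,\rho)$, on $\psi$ and on $x_0$, but not on $n$.*

The Hölder condition of [1, Theorem 4.2] corresponds to $\rho(t,s)=C|t-s|^\beta$ and $\nu=d/\beta$. Condition $\mathbf H$ of [1] is not required.

*Proof.* In this proof, constants may depend on the data above, and $n$ is large.

Let $\pi_it$ be a nearest point to $t$ in a minimal $2^{-i}$-net. Take $u=\max(2,2\nu)$. Chaining in $L_u$ gives
$$\Big\|\sup_t|X(t)-X(\pi_kt)|\Big\|_u\le C\sum_{i\ge k}2^{-i}\big(N(2^{-i})N(2^{-i-1})\big)^{1/(2u)}\le C2^{-k/2},$$
where the maximum at each level is estimated in $L_{2u}$. The same bound holds for $G$. The same chaining shows that both processes have continuous paths.

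Choose $k$ with $2^{-k/2}$ of order $n^{-4}$. The corresponding net $t_1,\dots,t_p$ has $p\le Cn^{8\nu}$ points. Restricting to this net changes $\sqrt n\|Z_n-I\|$ and $\|G\|$ by at most $n^{-2}$, outside events of probability $O(1/n)$. Discard the points with $\sigma(t_j)=0$.

Choose an $L_2$-orthonormal basis in the span of each pair $X(t_j),X(t_k)$. Let $\Omega_0$ be the event that all these basis variables have modulus at most
$$B_0=2K_0\psi(1)\varkappa(2p^2n^{12}).$$
By (1), $\mathsf P(\Omega_0^c)\le n^{-12}$. For a linear combination $Y$ of the $X(t_j)$, put $Y'=Y1_{\Omega_0}-\mathsf EY1_{\Omega_0}$. Then $\mathsf EY'^2\le\mathsf EY^2$. If $Y$ has unit variance and belongs to the span of a pair, then
$$|Y'|\le CB_0,\qquad|\mathsf EY1_{\Omega_0}|\le n^{-6},\qquad\mathsf EY'^2\ge1-Cn^{-6}.$$

Let $G'$ be the Gaussian vector with the covariance of $(X(t_j)')_j$. We can write $G(t_j)=G_j'+G_j''$, where $G''$ is an independent centered Gaussian vector with variances $O(n^{-6})$. Thus truncation also changes both maxima by $O(n^{-2})$, outside events of probability $O(1/n)$.

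Write the standardized truncated variables as $\langle u_j,\tilde X\rangle$, where $\tilde X$ has identity covariance, and adjoin the vectors $-u_j$. The first condition in (6) holds with $B=CB_0$.

In case 1, the characteristic functions of these variables have modulus at most $(1+q)/2$ outside a fixed interval. Cramér's inequality [20, Chapter I] states that if $|\phi(t)|\le q'<1$ for $|t|\ge z$, then
$$|\phi(t)|\le1-\frac{(1-q'^2)t^2}{8z^2}\quad\text{for }|t|<z .$$
So (6) holds with $\tau=n$, after $B$ is multiplied by a constant. Also $w\le C\sqrt{\ln n}$.

In case 2, the third absolute moments of the standardized variables are uniformly bounded. So (6) holds with a small constant $\tau$. The representation of $G(t_j)$ above shows that $w$ is bounded.

Apply Theorem 4.1 at the levels $x\pm Cn^{-2}$. By (2), this change of level alters the Gaussian probability by $O(n^{-2}\ln^4n)$. Both assertions follow. ∎

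Recall from [1, Definition 4.1] that $Z_n$ approximates $I$ in $C(T)$ with reliability $1-\delta$ and accuracy $\varepsilon$ if $\mathsf P\{\|Z_n-I\|>\varepsilon\}\le\delta$.

**Theorem 5.2.** *Let the assumptions of Theorem 5.1, part 1, hold. Fix $\delta\in(0,1)$, and define $q_\delta$ by $\mathsf P\{\|G\|>q_\delta\}=\delta$. There are $C$, $c_2$ and $n_1$, not depending on $\varepsilon$, with the following property. Put*
$$R_\varepsilon=C\big(\varkappa(\varepsilon^{-c_2})\ln(1/\varepsilon)\big)^{c_0}=\varepsilon^{-o(1)}.$$
*For all small $\varepsilon$, the estimator $Z_n$ approximates $I$ with reliability $1-\delta$ and accuracy $\varepsilon$ if*
$$n\ge q_\delta^2/\varepsilon^2+R_\varepsilon,$$
*and it does not if $n_1\le n\le q_\delta^2/\varepsilon^2-R_\varepsilon$.*

*Proof.* The function $F(x)=\mathsf P\{\|G\|\le x\}$ is log-concave. It satisfies $0<F<1$ on $(0,\infty)$ and tends to $0$ and $1$ at the endpoints. Hence $q_\delta>0$ is well defined, and
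$$|F(x)-(1-\delta)|\ge c|x-q_\delta|\quad\text{for }q_\delta/2\le x\le2q_\delta .$$

Put $n_0=q_\delta^2/\varepsilon^2$. If $n_0/4\le n\le4n_0$ and $|n-n_0|\ge R_\varepsilon$, then
$$|F(\varepsilon\sqrt n)-(1-\delta)|\ge cR_\varepsilon/n_0>\Delta_n(q_\delta/2),$$
provided that $C$ and $c_2$ are large. The sign of $F(\varepsilon\sqrt n)-(1-\delta)$ is that of $n-n_0$. This proves the assertion for such $n$.

For $n>4n_0$ and for $n_1\le n<n_0/4$, use monotonicity in $x$ and convergence at the fixed levels $2q_\delta$ and $q_\delta/2$. ∎

**Example 5.1.** Consider the two integrals of [1, Examples 4.1 and 4.2], with $0\le t\le T$. They correspond to
$$\xi(t)=\sin(\sqrt t\,Y)\qquad\text{and}\qquad\xi(t)=\frac{\sin(\sqrt t\,Y)}Y .$$
In each case, $Y$ is a constant multiple of the square root of a product of two independent exponential variables. It has an exponential moment and a smooth positive density on $(0,\infty)$. The Hölder condition is checked in [1]. We take $\psi(u)=u^4$.

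Up to nonrandom factors and summands, $\xi(t)$ equals $h_t(Y)$, where, respectively,
$$h_t(y)=\frac{\sin(\sqrt t\,y)}{\sqrt t}=y-\frac{ty^3}6+\cdots,\qquad h_t(y)=\frac1t\Big(\frac{\sin(\sqrt t\,y)}{\sqrt t\,y}-1\Big)=-\frac{y^2}6+\frac{ty^4}{120}-\cdots .$$
Put $h_{t,s}=(h_t-h_s)/(t-s)$, extended by continuity to $t=s$. Both $|h_t(y)|$ and $|h_{t,s}(y)|$ are at most $C(1+y)^4$. So the $\psi$-norms of $h_t(Y)$ and $h_{t,s}(Y)$ are uniformly bounded.

The power series of $h_t$ and $h_{t,s}$ begin with different positive powers of $y$. Hence the covariance matrix of $(h_t(Y),h_{t,s}(Y))$ is nonsingular. It is continuous on $[0,T]^2$, so its least eigenvalue is bounded below. This proves pairwise strictness.

For a small $y_0>0$, we have $|h_t'(y)|\ge c$ on $[y_0,2y_0]$ for all $t$. Integration by parts gives
$$|\mathsf Ee^{izh_t(Y)}|\le1-\mathsf P\{y_0\le Y\le2y_0\}+C/|z| .$$
This is the uniform Cramér condition.

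Thus, for both integrals and every fixed $\delta$, the required number of trials is
$$n=q_\delta^2/\varepsilon^2+O\big(\ln^{5c_0}(1/\varepsilon)\big).$$

**Example 5.2.** The powers of $n$ in Theorem 5.1 cannot be improved, even if $T$ is a single point. If $X$ is uniform on $[-1,1]$, its fourth cumulant is nonzero, and the Edgeworth expansion [20, Chapter VI] shows that $\Delta_n(x_0)$ is of order $1/n$. If $X=\pm1$ with equal probabilities, the distribution function has jumps of order $n^{-1/2}$.

**Example 5.3.** The constant in part 1 must depend on the constant of pairwise strictness. Let $T=\{1,2\}$, $X(1)=g_0+Y$ and $X(2)=g_0-Y$. Here $Y$ is independent of $g_0$, takes each of the values $\pm1$ with probability $1/(8n)$, and is zero otherwise. For $\psi(u)=\sqrt u$, all the other assumptions hold uniformly in $n$.

The normalized error has the law of $|g_0|+|Y_1+\dots+Y_n|/\sqrt n$, and $\mathsf E|Y_1+\dots+Y_n|\le1/4$. For the Gaussian process, the corresponding expectation is $(2\pi)^{-1/2}>0.39$. Both second moments equal $1/4$. Taylor's formula for the distribution function of $|g_0|$ at the point $1$ gives $\Delta_n(1)\ge c/\sqrt n$ for large $n$.

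## 6. Concluding remarks

For pairwise strict Hölder processes that satisfy the uniform Cramér condition, the Gaussian formula gives the reliability of the Monte Carlo method in $C(T)$ with error at most $n^{-1+o(1)}$, at levels bounded away from zero. No smoothness of the trajectories beyond the Hölder condition is needed, and the covariance may be singular.

The constants and the power of the logarithm have not been computed. The quantile $q_\delta$ refers to the true covariance, and the effect of estimating that covariance from the trials is not studied here. We do not know whether the factor $n^{o(1)}$ in Theorem 5.1 can be removed.
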